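# Counting Greedy Actions for Affine Nonlinear Systems: A Sharp Bound Under Rank and Lipschitz Conditions and a Nikodym Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how many greedy actions a typical state can have for a discrete-time affine nonlinear system with quadratic cost, $n$ states and $m\le n$ unconstrained inputs. If the dynamics are $C^1$ and satisfy a generic rank condition, and the value function is locally Lipschitz, then almost every state has at most $\sum_{k=0}^m\binom nk$ greedy actions. For one input, this is $n+1$. For every $n$ and $m$, the bound is attained on an open set by the optimal state-action value function of a smooth controllable system. The Lipschitz condition cannot be weakened to continuity. An explicit analytic planar system satisfies the rank condition everywhere and has a continuous, exponentially stabilizing policy, with continuous value function, for which almost every state has a continuum of greedy actions.

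**Note to Practitioners**—Action dependent learning schemes improve a controller by choosing the best-rated action at each state. When several actions tie, their average need not be a good action. If the input matrix is constant with full column rank and the drift has an invertible Jacobian, ties occur only on a set of states of measure zero. If the input matrix depends on the state, exact ties can fill a whole region, even with perfect evaluation. The results give the largest possible number of such ties under the conditions stated above.

**Index Terms**—Action dependent heuristic dynamic programming, greedy action, hyperplane arrangement, Nikodym set, policy iteration.

## I. INTRODUCTION

Policy iteration alternates between evaluating a control policy and minimizing the resulting state-action value function over the action. Convergence of the values has been established under several sets of assumptions [2]–[4]. The actions require a separate analysis, since the minimizer need not be unique.

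Zhao, Xia and Wang [1] developed a model-free form of this algorithm for affine nonlinear systems with quadratic cost. Their Lemma 2 asserts that every admissible policy has exactly one greedy action at each state, on the ground that the state-action value function is convex in the action. For a smooth value function $V$, however, the relevant Hessian is $2R+g^T(\nabla^2V)g$, whose second term can have either sign. Ties also have consequences. Granzotto et al. [5] give a scalar example, with bounded input and nonquadratic cost, in which the choice made at one tied state renders the next improvement step infeasible.

A natural repair is to claim uniqueness at almost every state. Envelope arguments, which relate minimizers to the derivative of the minimum, are standard in nonconcave dynamic programming [6]. In optimal transport they give almost-everywhere uniqueness under a twist condition [7]. They give finitely many branches when a derivative of the cost is assumed to be finite-to-one [8]. These results do not settle the present question. A state-dependent input matrix can destroy the twist, and for $m<n$ the transition cost is infinite off a lower-dimensional set.

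The first main contribution of this paper is the exact replacement for the number one in [1, Lemma 2]. Under a generic rank condition, a locally Lipschitz value function has at most

$$N_{n,m}=\binom n0+\binom n1+\cdots+\binom nm$$

greedy actions at almost every state (Theorem 1). This number is attained on an open set, even by the optimal value function (Theorem 4). For one input, a generic smooth system attains it with a suitable smooth function in place of the value function (Theorem 2).

The second main contribution is that no finite almost-everywhere bound holds for the full class of admissible policies in [1]. For an explicit planar system, a continuum of greedy actions can occur at almost every state (Theorem 5), although a residual set of states has at most three. We know of no earlier version of either the sharp count or this example.

The upper bound combines the envelope idea with a degree bound for determinantal systems [9]. The matching example adapts Varchenko's correspondence between critical points of logarithmic potentials and cells of a hyperplane arrangement [10]. The planar example uses Nikodym's sets [11]–[13], which have also appeared as an obstruction in optimal transport [14].

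Section II states the problem, and Section III proves the upper bound. Section IV constructs functions with many ties. Section V realizes such ties with admissible and optimal policies, and Section VI concludes.

## II. PROBLEM STATEMENT

Consider the system

$$x_{k+1}=F(x_k,u_k)=f(x_k)+g(x_k)u_k,\tag{1}$$

where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $1\le m\le n$. The maps $f,g$ are $C^1$, and $f(0)=0$. The local cost is $U(x,u)=x^TSx+u^TRu$, with $S,R$ symmetric positive definite. The value $V^\pi(x)$ of a policy $\pi$ is the sum of the local costs along its trajectory from $x$. The optimal value $V^*(x)$ is the infimum of this sum over all control sequences.

*Definition 1 (Admissible Control Policy [1]):* A policy $\pi$ is admissible if it is continuous, $\pi(0)=0$, and every closed-loop trajectory tends to the origin with finite cost.

The value of an admissible policy is an increasing limit of continuous functions, so it is lower semicontinuous. For any $V:\mathbb R^n\to[0,\infty)$, define

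$$Q_V(x,u)=U(x,u)+V(F(x,u)),\qquad W_V(x)=\inf_uQ_V(x,u),$$

$$G_V(x)=\{u:Q_V(x,u)=W_V(x)\}.\tag{2}$$

The elements of $G_V(x)$ are the *greedy actions*. Policy improvement selects $\pi_{i+1}(x)\in G_{V^{\pi_i}}(x)$, and $G_{V^*}(x)$ is the set of optimal actions. Since $Q_V\ge u^TRu$, greedy actions exist whenever $V$ is lower semicontinuous.

Let $L_x=f(x)+\operatorname{range}g(x)$ be the set reachable from $x$ in one step. Let $g_j$ be the columns of $g$. For $p\in\mathbb R^n$, put

$$J(x,p,u)=\begin{bmatrix}Df(x)+\sum_ju_jDg_j(x)&g(x)\\-p^T&2u^TR\end{bmatrix},\tag{3}$$

$$Z(x,p)=\{u\in\mathbb C^m:\operatorname{rank}J(x,p,u)\le n\}.$$

The first $n$ rows of $J$ form the Jacobian $DF(x,u)$.

*Definition 2 (Regular State):* A state $x$ is regular if $\operatorname{rank}g(x)=m$ and $Z(x,p)$ is finite for every $p\in\mathbb R^n$.

This condition involves neither a policy nor a value function. Below, "almost every" refers to Lebesgue measure. A set is *residual* if it contains a countable intersection of open dense sets.

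## III. UPPER BOUND FOR POLICY IMPROVEMENT

### A. Properties of Regular States

*Lemma 1:* Let $\operatorname{rank}g(x)=m$. Each of the following conditions implies that $x$ is regular.

1. $Df(x)$ is invertible and all $Dg_j(x)$ vanish. In this case $Z(x,p)$ is a single point.
2. There are no nonzero $v\in\mathbb C^m$ and nonzero $(q,\mu)\in\mathbb C^{n+1}$ with

$$q^T\sum_jv_jDg_j(x)=0,\qquad g(x)^Tq+\mu Rv=0.\tag{4}$$

*Proof:* A point $u$ lies in $Z(x,p)$ exactly when some $(q,\lambda)\ne0$ satisfies

$$q^T\Big(Df+\sum_ju_jDg_j\Big)=\lambda p^T,\qquad g^Tq+2\lambda Ru=0.\tag{5}$$

Under condition 1, $\lambda\ne0$, and (5) determines first $q/\lambda$ and then $u$.

For condition 2, suppose that $Z(x,p)$ is infinite. An infinite complex algebraic set is unbounded, so (5) has solutions with $|u|\to\infty$. Put $v=u/|u|$ and $\mu=2\lambda|u|$, and normalize $|q|+|\mu|=1$. Divide the first equation of (5) by $|u|$. A convergent subsequence then gives a solution of (4). ∎

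For $m=1$, condition 2 is simply $\det Dg(x)\neq0$. In general, it fails when the maximal minors of

$$\begin{bmatrix}\sum_jv_jDg_j&g\\0&v^TR\end{bmatrix}$$

have a common nonzero root $v$. These minors are homogeneous in $v$. By elimination, the data $(g,Dg_1,\dots,Dg_m)$ for which the condition fails form an algebraic set. The example in Section V-A shows that this set is proper. In this sense regularity is generic.

*Lemma 2:* At a regular state, $Z(x,p)$ has at most $N_{n,m}$ points.

*Proof:* Apply constant row operations to the first $n$ rows of $J$ so that $g(x)$ becomes $[I_m\ \ 0]^T$. Denote the corresponding blocks of the upper left matrix by $M_1(u)$ and $M_2(u)$. Both are affine in $u$. Eliminating the lower right block shows that $Z(x,p)$ is the set where

$$\begin{bmatrix}M_2(u)\\p^T+2u^TRM_1(u)\end{bmatrix}$$

loses row rank. This matrix has $n$ columns, $n-m$ rows of degree at most one, and one row of degree at most two.

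We use [9, Theorem 1]. For an $r\times(r+m-1)$ polynomial matrix in $m$ variables with row degrees $d_1,\dots,d_r$, the number of isolated points where the rank is less than $r$ is at most the coefficient of $t^m$ in $\prod_i(1-d_it)^{-1}$.

Here the bound is at most the coefficient $c_{n,m}$ of $t^m$ in $(1-2t)^{-1}(1-t)^{-(n-m)}$. These coefficients satisfy

$$c_{n,0}=1,\qquad c_{m,m}=2^m,\qquad c_{n,m}=c_{n-1,m}+c_{n-1,m-1}\quad(0<m<n).$$

The numbers $N_{n,m}$ satisfy the same relations, so $c_{n,m}=N_{n,m}$. ∎

### B. Number of Greedy Actions

*Lemma 3:* Let $V\ge0$ be arbitrary. Suppose that, for some $\zeta\in\mathbb R^n$,

$$W_V(x')\ge W_V(x)+\zeta^T(x'-x)-o(|x'-x|)\quad\text{as }x'\to x.\tag{6}$$

Then $G_V(x)\subset Z(x,\zeta-2Sx)$.

*Proof:* Put $p=\zeta-2Sx$. Suppose that $u\in G_V(x)$ and that $J(x,p,u)$ has rank $n+1$. Then there is a vector $(\xi,v)$ in the kernel of $DF(x,u)$ with $2u^TRv-p^T\xi=-1$.

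Since $DF(x,u)$ is onto, the fiber of $F$ through $(x,u)$ is locally an $m$-dimensional $C^1$ manifold. Take a curve $(x(s),u(s))$ in it that starts at $(x,u)$ with velocity $(\xi,v)$. The next state is constant along this curve. Hence

$$W_V(x(s))-W_V(x)\le U(x(s),u(s))-U(x,u)=s(\zeta^T\xi-1)+o(s).$$

For small $s>0$, this contradicts (6). ∎

*Theorem 1:* Let $\Omega$ be an open set of regular states, and let $V:\mathbb R^n\to[0,\infty)$. Put $d=N_{n,m}$, or $d=1$ if condition 1 of Lemma 1 holds throughout $\Omega$. Then $G_V(x)$ has at most $d$ points:

1. on a dense subset of $\Omega$, if $V$ is lower semicontinuous;
2. on a residual subset of $\Omega$, if $V$ is continuous;
3. almost everywhere in $\Omega$, if $V$ is locally Lipschitz;
4. almost everywhere in $\Omega$, if $V$ is Borel and $L_x$ depends only on $\eta(x)$, for some $C^1$ submersion $\eta:\Omega\to\mathbb R^{n-m}$.

*Proof:* By Lemmas 1–3, the bound holds wherever (6) holds. We omit the subscript $V$.

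1\) The function $W$ is lower semicontinuous, because $Q$ is lower semicontinuous and $Q\ge u^TRu$. Minimize $W(x)+c|x-\bar x|^2$ over a small closed ball about any $\bar x\in\Omega$. For large $c$, the minimum is attained at an interior point, and (6) holds there.

2\) Now $W$ is continuous, and $G$ is locally bounded with closed graph. Thus the states for which $G(x)$ can be covered by $d$ open balls of radius $1/k$ form an open set. This set is dense by part 1. Intersect these sets over $k$.

3\) Locally in $x$, the infimum defining $W$ can be restricted to a fixed bounded set of actions. Thus $W$ is locally Lipschitz, and Rademacher's theorem gives (6) almost everywhere.

4\) For a closed box $I$ with rational vertices, put $W_I(x)=\inf_{u\in I}Q(x,u)$. Projections of Borel sets are Lebesgue measurable [15], so $W$ and all $W_I$ are measurable. Let $E$ be the set of states in $\Omega$ at which $W_I=W$ for some $d+1$ disjoint such boxes. It is measurable and contains every state with more than $d$ greedy actions. By Fubini's theorem in local coordinates, it suffices to show that $E$ is null in each level set $\Lambda$ of $\eta$.

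On $\Lambda$, the set $L_x$ is a fixed affine space $L$. Replace $V|_L$ by its lower semicontinuous hull. For $x\in\Lambda$, the map $u\mapsto F(x,u)$ is a homeomorphism onto $L$. The replacement therefore leaves $W|_\Lambda$ unchanged, and it gives each $x\in E\cap\Lambda$ at least $d+1$ greedy actions.

Put $u_y(x)=g(x)^\dagger(y-f(x))$, where $\dagger$ denotes the pseudoinverse. On $\Lambda$,

$$W(x)=\inf_{y\in L}\,[U(x,u_y(x))+V(y)].$$

Locally only a bounded set of $y$ matters, so $W|_\Lambda$ is locally Lipschitz. At almost every $x\in\Lambda$, some $\zeta$ therefore satisfies (6) for $x'\in\Lambda$.

This restricted inequality suffices in the proof of Lemma 3. The $m$-dimensional fiber used there contains the $m$-dimensional manifold $\{(x',u_y(x')):x'\in\Lambda\}$, where $y=F(x,u)$. The two manifolds agree locally, so the curve $x(s)$ stays in $\Lambda$. Hence almost every $x\in\Lambda$ lies outside $E$. ∎

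Part 4 always applies when $m=n$. It also applies when $g$ has constant range. To see this, take $\eta=Pf$, where $P$ is a constant matrix with $n-m$ independent rows and $Pg=0$. If $PDf(x)$ lost rank, then $Z(x,p)$ would be all of $\mathbb C^m$. For these two classes of systems, the bound thus holds at every step of policy iteration with Borel policies of finite cost, even discontinuous ones.

*Corollary 1:* Let $\Omega$ and $d$ be as in Theorem 1.

1. If $\pi$ is a $C^1$ admissible policy and $Df(0)+g(0)D\pi(0)$ has spectral radius less than one, then $V^\pi$ has at most $d$ greedy actions at almost every $x\in\Omega$.
2. If $V^*$ is finite and $(Df(0),g(0))$ is stabilizable, then almost every $x\in\Omega$ has at most $d$ optimal actions.
3. Under the assumptions of part 2, suppose that policy iteration is well defined and $V^{\pi_i}\to V^*$ pointwise. Then, for almost every $x\in\Omega$, the sequence $\pi_i(x)$ is bounded and has at most $d$ limit points.

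*Proof:* 1) In a suitable norm, the closed loop is a contraction on a ball about the origin. Every state has a neighborhood that enters this ball after finitely many steps. The series for $V^\pi$ therefore converges locally in $C^1$, and part 3 of Theorem 1 applies.

2\) Choose a gain $K$ and a norm with $\|Df(0)+g(0)K\|<\theta<1$. Take a trajectory $(x_k,u_k)$ of cost less than $c$. From a nearby initial state, apply $u_k'=u_k+Ke_k$, where $e_k=x'_k-x_k$.

There is $\delta>0$ such that $|e_{k+1}|\le\theta|e_k|$ whenever $|e_k|\le\delta$ and $|(x_k,u_k)|\le\delta$. The second condition fails for at most $T$ indices. At these indices, $|e_k|\le\delta$ implies $|e_{k+1}|\le M|e_k|$. Here $T$ and $M\ge1$ depend only on $c$.

If $|e_0|\le\delta(\theta/M)^T$, induction gives $|e_k|\le(M/\theta)^T\theta^k|e_0|$. The two costs then differ by at most a constant times $|e_0|$, with the constant depending only on $c$. Taking nearly optimal trajectories shows that $\{V^*<c\}$ is open and that $V^*$ is locally Lipschitz on it. Apply part 3 of Theorem 1.

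3\) Let $u^*$ be an optimal action at $x$. Then

$$Q_{V^*}(x,\pi_{i+1}(x))\le Q_{V^{\pi_i}}(x,\pi_{i+1}(x))\le Q_{V^{\pi_i}}(x,u^*)\to W_{V^*}(x).$$

Thus the sequence is bounded. Since $V^*$ is continuous, its limit points are optimal actions. ∎

*Remark 1:* Regularity cannot be omitted. Take $F(x,u)=(x_1+u,\ x_2+x_1u)$, $R=1$ and $V(y)=\max(0,1+2y_2-y_1^2)$. Then $Q_V(x,u)\ge x^TSx+1+2x_2-x_1^2$, with equality for all small $(x,u)$. Every state near the origin has an interval of greedy actions.

## IV. CONSTRUCTION OF TIES

### A. Hyperplane Arrangements

Choose an $n\times m$ matrix $B_0$ with orthonormal columns such that any $m$ of its rows $b_i^T$ are independent. Orthonormalizing the columns of a Vandermonde matrix gives one. Put $\ell(u)=a+B_0u$, with $a$ chosen so that no $m+1$ of the hyperplanes $\ell_i(u)=0$ meet.

These $n$ hyperplanes are in general position, so they cut $\mathbb R^m$ into exactly $N_{n,m}$ open convex cells [16]. Label each cell by the sign vector $\sigma$ of $\ell$ on it. The function

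$$h(u)=|u|^2-\sum_i\log|\ell_i(u)|$$

is strictly convex on each cell and tends to infinity at its boundary and at infinity. It therefore has exactly one minimizer $u_\sigma$ in each cell. Put $C=2+\max_\sigma|u_\sigma|^2$.

*Lemma 4:* There is a smooth $\psi:\mathbb R^n\to[1,C+1]$ such that, for all $z$ near $\mathbf 1=(1,\dots,1)$ and all $u$,

$$|u|^2+\psi(\operatorname{diag}(z)\ell(u))\ge C-\sum_i\log z_i,\tag{7}$$

with equality exactly at the $N_{n,m}$ points $u_\sigma$.

*Proof:* On the open orthant $\sigma$, put

$$\psi_\sigma(v)=C-h(u_\sigma)-\sum_i\log|v_i|.$$

Its value at $\ell(u_\sigma)$ is $C-|u_\sigma|^2\in[2,C]$. Choose a closed ball about that point, inside the orthant, on which $1\le\psi_\sigma\le C+1$. Let $\theta_\sigma$ be a smooth cutoff with values in $[0,1]$, supported in this ball and equal to one near its center. Set

$$\psi=C+1+\sum_\sigma\theta_\sigma(\psi_\sigma-C-1).$$

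If $\operatorname{diag}(z)\ell(u)$ lies in ball $\sigma$, then $u$ lies in cell $\sigma$. The left side of (7) is then at least

$$C-\sum_i\log z_i+h(u)-h(u_\sigma).$$

For $z$ near $\mathbf1$, this estimate is an equality at $u=u_\sigma$. If the point lies in none of the balls, the left side of (7) is at least $C+1$, which exceeds the right side. ∎

### B. Single-Input Systems

For one input, the extreme number of ties does not require a specially designed system.

*Theorem 2:* Let $m=1$, and let $f,g$ be smooth. Suppose that $Dg(x_0)$ is invertible and that the pair

$$\tilde A=Dg(x_0)^{-1}Df(x_0),\qquad\tilde b=Dg(x_0)^{-1}g(x_0)$$

is controllable. Then some smooth function $V\ge0$ has exactly $n+1$ greedy actions at every state near $x_0$.

*Proof:* Expanding (3) gives

$$\frac{\det J(x_0,p,u)}{\det Dg(x_0)}=2Ru\det(uI+\tilde A)+p^T\operatorname{adj}(uI+\tilde A)\tilde b.$$

By controllability, the last term ranges over all real polynomials of degree less than $n$. Only the sum of the roots is therefore constrained. Choose $p$ so that there are $n+1$ distinct real roots $u_0,\dots,u_n$. Put

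$$\omega(x)=p^T(x-x_0)-c|x-x_0|^2,\qquad\Theta(x,u)=\omega(x)-Ru^2.$$

For $x$ near $x_0$, these roots continue to the $n+1$ real roots $u_j(x)$ of $\det J(x,\nabla\omega(x),u)=0$.

By the Hautus test, $DF(x_0,u_j)$ is onto. The nearby fibers of $F$ are thus smooth curves. Their tangents have nonzero state component, because $g(x_0)\ne0$. The last row of $J(x,\nabla\omega(x),u)$ is $-D\Theta$, so its determinant vanishes exactly where $\Theta$ is critical along a fiber.

For large $c$, the second derivative of $\Theta$ along the fiber is negative at each $(x_0,u_j)$. By the implicit function theorem, the local maximum of $\Theta$ on the fiber over $y$ is a smooth function $V_j(y)$ near $y_j=F(x_0,u_j)$. Consequently, near $(x_0,u_j)$,

$$Ru^2+V_j(F(x,u))\ge\omega(x),$$

with equality exactly at $u=u_j(x)$.

The points $y_j$ are distinct, and $V_j(y_j)=-Ru_j^2\le0$. As in Lemma 4, take cutoffs $\theta_j$ on small disjoint balls about the $y_j$ on which $V_j\le1$. Put

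$$V=c'+1+\sum_j\theta_j(V_j-1),$$

with $c'$ large enough that $V\ge0$.

Let $x$ be near $x_0$. If $F(x,u)$ lies in ball $j$, then $u$ is near $u_j$, and the preceding inequality applies. Otherwise, $Ru^2+V(F(x,u))\ge c'+1>c'+\omega(x)$. The greedy actions are therefore exactly the $u_j(x)$. ∎

### C. Nikodym Sets

Nikodym's theorem provides a null set $\mathcal N_0\subset\mathbb R^2$ such that almost every point $\xi$ lies on a line contained in $\mathcal N_0\cup\{\xi\}$ [11], [13]. Versions with many lines through each point go back to Davies [12]. We derive the version needed here.

*Lemma 5:* There is a null $G_\delta$ set $\mathcal N\subset\mathbb R^2$ such that

$$\mathcal A=\{(\xi,t)\in\mathbb R^2\times\mathbb R:\ \xi+s(1,-t)\in\mathcal N\text{ for all }s\ne0\}$$

is Borel, and $\{t:(\xi,t)\in\mathcal A\}$ is dense in $\mathbb R$ for almost every $\xi$.

*Proof:* For any $G_\delta$ set $\mathcal N$, the set $\mathcal A$ is $G_\delta$. Indeed, requiring the points with $1/j\le|s|\le j$ to lie in a given open set is an open condition on $(\xi,t)$.

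Add to $\mathcal N_0$ its mirror image in the diagonal, and enlarge the result to a null $G_\delta$ set. The points having a punctured line in this set with slope in $[-1,1]$ form a measurable set of positive measure. The rational translates of a set of positive measure cover almost all of the plane. Hence the null set $\mathcal N_1$ obtained by taking all rational translates contains such a punctured line through almost every point.

For rational $r_1$ and rational $r_2>0$, the map $(a,b)\mapsto(a,r_1a+r_2b)$ preserves null sets. It sends slopes in $[-1,1]$ to slopes in $[r_1-r_2,r_1+r_2]$. Let $\mathcal N$ be a null $G_\delta$ set containing all these images of $\mathcal N_1$. ∎

For the rest of this section, let $n=2$ and $m=1$. Where the first component of $g$ is nonzero, write

$$L_x=\{y:y_2=\alpha(x)y_1+\beta(x)\},\qquad\Phi=(\alpha,\beta).$$

We use two further classical results. A Borel relation between Euclidean spaces has a Lebesgue measurable selection on its projection (Jankov–von Neumann [15]). If a real upper semicontinuous function on a metric space lies below a real lower semicontinuous one, then a continuous function lies between them (the insertion theorem [17]).

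*Theorem 3:* Let $\Phi$ be a $C^1$ diffeomorphism of an open set $\Omega$ onto its image. Let $V_0\ge\rho\ge0$ be continuous on $\mathbb R^2$, and let $\mathcal V$ be the class of continuous $V$ with $V_0-\rho\le V\le V_0$. Suppose that, for almost every $x\in\Omega$,

$$\rho(F(x,u))>0\quad\text{for all }V\in\mathcal V\text{ and }u\in G_V(x).\tag{8}$$

Then, for some $V\in\mathcal V$, the set $G_V(x)$ has the cardinality of the continuum for almost every $x\in\Omega$.

*Proof:* We repeatedly lower $V$ to create new greedy actions while preserving old ones.

Parametrize the actions at $x$ by the first coordinate $t$ of the next state. The next state is then $y(x,t)=(t,\alpha(x)t+\beta(x))$. Denote the local cost by $c(x,t)$. Call $t$ *free at $x$* if $(\Phi(x),t)\in\mathcal A$.

Let $\Omega_0\subset\Omega$ be a Borel set of full measure on which (8) holds, $\Phi(x)\notin\mathcal N$, and the free actions are dense. If $x,x'\in\Omega_0$ and $t$ is free at $x$, then

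$$y(x,t)=y(x',t')\quad\Longrightarrow\quad(x',t')=(x,t).\tag{9}$$

Indeed, the equality gives $t'=t$ and $\Phi(x')=\Phi(x)+s(1,-t)$ for some $s$. Since $\Phi(x')\notin\mathcal N$, we must have $s=0$.

Fix a probability measure $\nu$ on $\Omega$ equivalent to Lebesgue measure. List the open intervals with rational endpoints as $I_0,I_1,\dots$, each occurring infinitely often. Put $\rho_k=2^{-k-1}\rho$. Starting from $V_0$, we construct continuous functions with

$$V_k-\rho_k\le V_{k+1}\le V_k.\tag{10}$$

They all belong to $\mathcal V$. Write $W_k$ and $G_k$ for the corresponding minimum and greedy set.

*Step 1: Selecting new actions.* The set

$$P_k=\{x\in\Omega_0:G_k(x)\cap I_k\ne\emptyset\}$$

is Borel, since $G_k$ has closed graph. For $x\in P_k$, consider the $t\in I_k$ with

$$c(x,t)+(V_k-\rho_k)(y(x,t))<W_k(x).\tag{11}$$

They form an open set, which is nonempty by (8). Select two free actions $\tau_1(x)<\tau_2(x)$ from this set, measurably in $x$.

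By Lusin's theorem, both selections are continuous on a compact set $E_k\subset P_k$ with $\nu(P_k\setminus E_k)<2^{-k}$. Choose a compact set $C_k\subset\Omega_0$ that contains $E_k$ and all earlier $C_j$, with $\nu(C_k)>1-2^{-k}$.

*Step 2: Making them greedy.* Define

$$H(y)=\max\{W_k(x)-c(x,y_1):x\in C_k,\ y\in L_x\},$$

with $\max\emptyset=-\infty$. Then $H\le V_k$, and $H$ is upper semicontinuous because $C_k$ is compact.

By (9), the continuous map $(x,i)\mapsto y(x,\tau_i(x))$ is injective on $E_k\times\{1,2\}$. It is therefore a homeomorphism onto a compact set $Y_k$. Also by (9),

$$H(y(x,\tau_i(x)))=W_k(x)-c(x,\tau_i(x)),\qquad x\in E_k.$$

Thus $H|_{Y_k}$ is continuous, and (11) gives $H>V_k-\rho_k$ on $Y_k$.

The function equal to $H$ on $Y_k$ and to $V_k$ elsewhere is lower semicontinuous. It lies above the upper semicontinuous function $\max(H,V_k-\rho_k)$. Insert a continuous $V_{k+1}$ between them. Then (10) holds, and $V_{k+1}\ge H$, with equality on $Y_k$. It follows that

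$$W_{k+1}(x)=W_k(x),\qquad G_k(x)\subset G_{k+1}(x)\qquad(x\in C_k),\tag{12}$$

$$\tau_1(x),\tau_2(x)\in G_{k+1}(x)\qquad(x\in E_k).\tag{13}$$

*Step 3: Passing to the limit.* By (10), $V_k$ converges locally uniformly to some $V\in\mathcal V$. By the Borel–Cantelli lemma, almost every $x$ has an index $k_0$ such that $x\in C_k$ and $x\notin P_k\setminus E_k$ for all $k\ge k_0$. Fix such an $x$. By (12), the nonempty increasing union

$$\Gamma=\bigcup_{k\ge k_0}G_k(x)$$

is contained in $G_V(x)$.

Let a rational open interval $I$ meet $\Gamma$. For some large $k$, we have $I_k=I$ and $x\in P_k$. Then $x\in E_k$, so $I$ contains two points of $\Gamma$ by (13). Hence $\Gamma$ has no isolated point. Its closure is a nonempty perfect subset of the closed set $G_V(x)$, and so has the cardinality of the continuum. ∎

In the plane, the family of reachable lines thus decides whether regularity of $V$ is needed.

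*Corollary 2:* Suppose that the states near $x_0$ are regular and that $\Phi$ is defined and has constant rank there.

1. If the rank is one, every Borel $V\ge0$ has at most three greedy actions almost everywhere near $x_0$.
2. If the rank is two, every continuous $V\ge0$ is a uniform limit of continuous functions with a continuum of greedy actions almost everywhere near $x_0$.

*Proof:* In the first case, use the constant rank theorem and part 4 of Theorem 1. In the second, use the inverse function theorem and Theorem 3 with $V_0=V+\varepsilon$ and $\rho=\varepsilon$. ∎

## V. EXAMPLES

The functions in Section IV were not required to be values of policies. The two examples below meet that requirement.

### A. Smooth System Attaining the Bound

*Theorem 4:* For all $1\le m\le n$ and all positive definite $S,R$, there is a smooth controllable system (1), with $\operatorname{rank}g=m$ everywhere, that has the following properties.

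1. It coincides near the origin with a controllable linear system.
2. It has a smooth admissible policy $\pi$ with smooth value function.
3. On a nonempty open set of regular states, $G_{V^\pi}(x)=G_{V^*}(x)$, and this set has exactly $N_{n,m}$ points.

*Proof:* Linear changes of the state and input coordinates reduce the problem to $S=I$ and $R=I$. We use $B_0,a,\ell,C,\psi$ from Section IV-A.

*Step 1: The system.* Extend the columns of $B_0$ to an orthonormal basis $w_1,\dots,w_n$, and put $w=w_n$. Define $Aw_i=w_{i+m}$, interpreted as zero when $i+m>n$. Then $\|A\|\le1$, $A^n=0$ and $Aw=0$.

Put $B=\varepsilon B_0$, where $\varepsilon\in(0,1]$ will be small. Let $u^\circ$ minimize $|u|^2+|w+Bu|^2$, and let $\kappa$ be the minimum. If $m<n$, then $u^\circ=0$ and $\kappa=1$. If $m=n$, then $\kappa=(1+\varepsilon^2)^{-1}$. In both cases, $w+Bu^\circ=\kappa w$ and $1/2\le\kappa\le1$.

Fix $r\ge10$ with $2(8r+C+1)<(r-3)^2$. Let $Y$ be the closed ball of radius $2$ about $y_0=rw$. Let $X$ be the closed ball of radius $1/2$ about $x_0=2rw$. Take smooth cutoffs $\chi_X,\chi_Y$, with values in $[0,1]$ and supports in the interiors of these balls. Require $\chi_X=1$ near $x_0$ and $\chi_Y=1$ on $\{|y-y_0|\le1\}$.

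On $Y$, define a smooth positive function $\varphi$ by

$$|y|^2+\kappa\varphi(y)^2=(r+2)^2+\psi\big((y-y_0)/\varepsilon\big).\tag{14}$$

The choice of $r$ gives $\varphi<r-3$. With $z(x)=\mathbf1+\chi_X(x)(x-x_0)$, set

$$\begin{aligned}f(x)&=(1-\chi_X-\chi_Y)Ax+\chi_Y\varphi\,w+\chi_X\big(y_0+\varepsilon\operatorname{diag}(z)a\big),\\ g(x)&=\operatorname{diag}(z)B,\\ \pi(x)&=\chi_Y\varphi\,u^\circ.\end{aligned}$$

The entries of $z$ lie in $[1/2,3/2]$, so $g$ has rank $m$.

*Step 2: Admissibility and controllability.* The closed loop maps $Y$ into $\{|x|\le r-3\}$. For small $\varepsilon$, it maps $X$ into $\{|x|\le r+1\}$. Elsewhere it is $x\mapsto Ax$. The norm therefore never increases, and each of $X,Y$ is visited at most once. Since $A^n=0$, every trajectory reaches the origin within $3n+2$ steps. Thus $\pi$ is admissible and $V^\pi$ is smooth.

The linear system $(A,B)$ reaches any state from the origin in $\lceil n/m\rceil$ steps. All states before the last are orthogonal to $w$, so they avoid $X\cup Y$. Hence the nonlinear system is controllable as well.

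*Step 3: The greedy actions.* Let $|y-y_0|\le1$. Any trajectory from $y$ costs at least

$$|y|^2+\min_u\big(|u|^2+|\varphi(y)w+Bu|^2\big)=|y|^2+\kappa\varphi(y)^2.$$

The policy $\pi$ attains this cost, since it moves to $\kappa\varphi(y)w$ and then, with zero input, to the origin. Thus $V^*(y)$ and $V^\pi(y)$ both equal (14).

For $x$ near $x_0$, we have $F(x,u)=y_0+\varepsilon\operatorname{diag}(z)\ell(u)$. Choose $\varepsilon$ so small that this point lies within distance one of $y_0$ whenever $|u|^2\le(r+2)^2+C+1$. These actions include all the $u_\sigma$. For these actions and for $V\in\{V^*,V^\pi\}$,

$$Q_V(x,u)=|x|^2+(r+2)^2+|u|^2+\psi(\operatorname{diag}(z)\ell(u)).$$

Every other action has $Q_V(x,u)>|x|^2+(r+2)^2+C+1$. By Lemma 4, the greedy actions are exactly the $u_\sigma$.

*Step 4: Regularity.* Near $x_0$, equations (4) become

$$q_i\,b_i^Tv=0\quad(1\le i\le n),\qquad\varepsilon\sum_iq_iz_ib_i+\mu v=0.$$

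Suppose that $v\ne0$ and $(q,\mu)\ne0$. The vectors $b_i$ with $q_i\ne0$ annihilate $v$. There are thus fewer than $m$ of them, and they are independent. The second equation then forces $\mu\ne0$, so $v$ lies in their complex span. Since they are real, $\bar v$ lies in the same span. This gives $\bar v^Tv=0$, a contradiction. Lemma 1 completes the proof. ∎

### B. Planar System With a Continuum of Greedy Actions

Consider the analytic system

$$F(x,u)=\begin{bmatrix}0\\x_2/4\end{bmatrix}+(2+\tanh x_2)\begin{bmatrix}1\\(\tanh x_1)/4\end{bmatrix}u,\qquad U(x,u)=|x|^2+u^2.\tag{15}$$

*Theorem 5:* System (15) is controllable, and all of its states are regular. It has an admissible, globally exponentially stabilizing policy $\pi$, with continuous value function, such that $G_{V^\pi}(x)$ has the cardinality of the continuum for almost every $x\in\mathbb R^2$.

*Proof:* Put $\gamma=2+\tanh x_2\in(1,3)$, and use $t=\gamma u$ as the input. The next state is $y=(t,\alpha t+\beta)$, where

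$$\alpha=(\tanh x_1)/4,\qquad\beta=x_2/4.$$

Thus $\Phi$ is a diffeomorphism onto a strip. All states are regular, because

$$\det Dg=-\tfrac14\gamma\operatorname{sech}^2x_1\operatorname{sech}^2x_2\ne0.$$

To reach a target $y^*$, apply the inputs $t=1,\ s,\ y_1^*$ in turn. The final first coordinate is $y_1^*$. The final second coordinate is $s\tanh(1)/16$ plus a bounded continuous function of $s$, so it takes every real value. This proves controllability.

*Step 1: The value function.* Take

$$V_0(y)=2|y|^2,\qquad\rho(y)=\tfrac13\max(0,\ y_2^2-y_1^2).$$

Every $V\in\mathcal V$ satisfies $\frac53|y|^2\le V(y)\le2|y|^2$. It also equals $2|y|^2$ on the cone $\mathcal C=\{|y_2|\le|y_1|\}$.

Let $x_2\ne0$, and suppose that the next state $y$ lies in $\mathcal C$. Then $t\ne0$, and

$$\beta^2\le\big(|y_2|+|t|/4\big)^2\le y_2^2+\tfrac9{16}t^2<|y|^2.$$

Hence $V(0,\beta)<V(y)$, so the zero action is strictly better. Greedy next states therefore lie outside $\mathcal C$, where $\rho>0$. This verifies (8). Theorem 3 now gives $V\in\mathcal V$ with a continuum of greedy actions almost everywhere.

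*Step 2: The policy.* If $t\ge|x|/3$, then $|\alpha t+\beta|\le t/4+|x|/4\le t$. The next state then lies in $\mathcal C$, and $Q_V$ equals

$$q(x,t)=|x|^2+t^2/\gamma^2+2t^2+2(\alpha t+\beta)^2.$$

In this range $\partial_tq\ge3t$, so $q$ is strictly increasing in $t$. Moreover,

$$q(x,|x|/3)\le\tfrac{14}9|x|^2\le V(x)\le3|x|^2\le q(x,|x|).$$

There is therefore a unique $t(x)\in[|x|/3,|x|]$ with $q(x,t(x))=V(x)$. This function is locally bounded and has closed graph, so it is continuous.

The policy $\pi(x)=t(x)/\gamma$ is continuous, vanishes at the origin, and satisfies

$$V(x)=U(x,\pi(x))+V(F(x,\pi(x))).\tag{16}$$

It follows that $V(F(x,\pi(x)))\le V(x)-|x|^2\le V(x)/2$. The quadratic bounds on $V$ give global exponential stability. Summing (16) along a trajectory gives $V^\pi=V$, so $\pi$ is admissible and has the required greedy sets. ∎

By part 2 of Theorem 1, this same policy has at most three greedy actions on a residual set of states. That set has measure zero.

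## VI. CONCLUSION

For affine systems with quadratic cost, a locally Lipschitz value function has at most $N_{n,m}$ greedy actions at almost every state of an open regular region. The number cannot be lowered for any $1\le m\le n$, even for optimal actions of smooth controllable systems. The uniqueness asserted in [1] holds almost everywhere when the input matrix is constant with full column rank and the drift Jacobian is invertible. For general admissible policies it can fail at almost every state, with a continuum of ties.

The planar construction gives no modulus of continuity. Whether Hölder continuity of the value function suffices for the almost-everywhere bound is not settled here.
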